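# CAR-ETD: A Minimax Optimal Emphatic Temporal Difference Learning Method for Arbitrary Policy Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic temporal difference (ETD) learning stabilizes off-policy evaluation, but its follow-on trace can have infinite variance. Guan, Xu and Liang (2022) obtained a polynomial convergence rate by restarting the trace periodically. Their exponent tends to zero as the mismatch between the target and behavior policies grows. We propose CAR-ETD (**C**lip **A**nd **R**esume ETD), which clips the trace at a self-tuned threshold, stores the excess at a single state-action pair, and resumes it when the trajectory visits that pair. CAR-ETD keeps the linear memory and computation of ETD. On every finite MDP with an irreducible behavior chain, it reaches the exact ETD($\lambda$) fixed point with mean squared error $\mathcal O(1/T)$, for every $\lambda\in[0,1]$ and every level of mismatch. The same bound improves the previous exponent with constants independent of the state space. The bound is expressed through truncated moments of the importance ratios and does not involve their maximum. For every pair of state-independent policies, we prove a lower bound that matches it in the sample size, the mixing constant and the hitting time, with no logarithmic gap.

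## 1 Introduction

Temporal difference (TD) learning with linear function approximation can diverge when the data come from a behavior policy that differs from the target policy (Baird, 1995). The ETD algorithm of Sutton, Mahmood and White (2016) restores stability by weighting the updates with a *follow-on trace*, and Yu (2015) proved its almost sure convergence. The trace contains arbitrarily long products of importance ratios, so its variance can be infinite.

Guan, Xu and Liang (2022) addressed this problem with PER-ETD, which restarts the trace after logarithmically many steps. Let $\gamma$ be the discount factor, $\rho_{\max}$ the largest importance ratio, $\chi$ the geometric mixing rate of the behavior chain, and $\xi=\max\{\gamma,\chi\}$. For $\lambda=0$, their main theorem bounds the mean squared distance to the ETD fixed point by $\tilde{\mathcal O}(1/T)$ if $\gamma^2\rho_{\max}\le1$, and by $\mathcal O(T^{-a})$ otherwise. For general $\lambda$, their rate is $\mathcal O(T^{-a_\lambda})$. The exponents are

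$$
a=\frac1{1+\log_{1/\xi}(\gamma^2\rho_{\max})},\qquad a_\lambda=\frac1{1+\log_{1/\xi}\rho_{\max}}. \tag{1}
$$

They can be very small. In the Baird example used in that paper, $a$ is about $0.0055$. This leads to the following question.

*Can an emphatic method with linear memory reach the ETD fixed point at the rate $1/T$ under any mismatch, and what is the unavoidable cost of the mismatch?*

This paper answers both parts.

### 1.1 Main Contributions

We propose CAR-ETD, which postpones the part of the trace that restarting or clipping would discard. After $T$ transitions, its output satisfies (Theorem 1)

$$
\mathbb E\|\hat\theta_T-\theta^*_\lambda\|^2\le C\,\frac{\tau+\Gamma(\min\{T,H\})}{T}. \tag{2}
$$

Here $\tau$ is a mixing constant and $H$ is a hitting time of the behavior chain. The function $\Gamma$ is determined by truncated moments of products of importance ratios. The algorithm is not given $\tau$, $H$, $\Gamma$, $\rho_{\max}$ or $T$.

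When $\gamma^2\rho_{\max}>1$, the bound gives, for every $\lambda$,

$$
\mathbb E\|\hat\theta_T-\theta^*_\lambda\|^2=\mathcal O\left(\min\left\{\frac1{T^{\alpha}},\frac{H^{1-\alpha}}T\right\}\right),\qquad \alpha=\frac{2\log(1/\gamma)}{\log\rho_{\max}}\ge\frac{2a}{1+a}>a>a_\lambda. \tag{3}
$$

The first term improves (1) without introducing any new problem parameter. The second term raises the exponent to one on every fixed MDP.

We also prove two lower bounds. (a) For each pair of state-independent policies, no estimator improves (2) by more than a constant in the worst case over MDPs, even with unlimited memory (Theorem 2). A single algorithm is thus minimax optimal for all these pairs simultaneously. (b) Methods that use only features, actions, ratios and rewards can have error $\Omega(T^{-\alpha})$ on problems where CAR-ETD has error $\tilde{\mathcal O}(1/T)$ (Theorem 3). Hence no sharper analysis of ETD or PER-ETD can give (2).

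### 1.2 Related Works

**Variance reduction for ETD:** Hallak et al. (2016) increase the decay of the trace, and Jiang et al. (2021) clip its ratios. Zhang and Whiteson (2022) truncate the trace and prove a rate $\tilde{\mathcal O}(1/T)$ to a limit that depends on the truncation length. All three modifications change the fixed point. Zhang et al. (2020) and Jiang et al. (2022) learn the expected trace with a second approximator, which adds an approximation error. He et al. (2023) design traces that target the on-policy fixed point.

**Rates for off-policy evaluation:** Learning a state density ratio avoids long products of action ratios (Hallak and Mannor, 2017). It yields parametric rates for the policy value when the auxiliary functions can be estimated well enough (Kallus and Uehara, 2022). A rate $1/T$ is therefore expected if one can afford a table over the states. CAR-ETD uses neither a table nor a model of the density ratio.

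Mehrabi and Wager (2024) study truncation when the state density ratio is heavy tailed. Hu and Wager (2023) prove matching polynomial bounds for average-reward evaluation with hidden states. The exponent $\alpha$ comes from the same balance of squared bias and variance as theirs, and Theorem 3 is a discounted counterpart of their separation between hidden and observed states.

**Origins of the ingredients:** Splitting a ratio into a clipped part and a correction sampled from the target policy is the device used in ACER (Wang et al., 2017), where a learned critic evaluates the correction. Simulating a policy by joining logged transitions appears in Fonteneau et al. (2013) and Mandel et al. (2016). Our rule for keeping one stored pair is weighted reservoir sampling (Chao, 1982). The new step in the algorithm is to let the stored weight set the clipping threshold. The analysis shows that this feedback finds the optimal threshold without tuning.

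## 2 Background and Preliminaries

### 2.1 Markov Decision Process

Let $(\mathcal S,\mathcal A,r,\mathsf P,\gamma)$ be an MDP with finite state and action sets, rewards $|r(s,a)|\le r_{\max}$, and $\gamma\in(0,1)$. A policy $\pi$ has transition matrix $P_\pi$, mean reward $r_\pi$ and value function $V_\pi=(I-\gamma P_\pi)^{-1}r_\pi$. We approximate $V_\pi$ by $\Phi\theta$. The matrix $\Phi$ has full column rank and rows $\phi(s)^\top$, where $\phi(s)\in\mathbb R^d$ and $\|\phi(s)\|\le B_\phi$.

The data are one trajectory $s_0,a_0,s_1,\dots$ of a behavior policy $\mu$, with an arbitrary initial distribution. Both policies are known. We write $d_\mu$ for the stationary distribution of $P_\mu$, and

$$
\rho(s,a)=\frac{\pi(a|s)}{\mu(a|s)},\qquad \rho_t=\rho(s_t,a_t),\qquad \delta_t=r(s_t,a_t)+\gamma\theta^\top\phi(s_{t+1})-\theta^\top\phi(s_t).
$$

### 2.2 Emphatic TD Learning for Off-policy Evaluation

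ETD($\lambda$) moves $\theta$ in the direction $\rho_t\delta_te_t$, where

$$
F_{t+1}=\gamma\rho_tF_t+1,\qquad e_{t+1}=\gamma\lambda\rho_te_t+(\lambda+(1-\lambda)F_{t+1})\phi(s_{t+1}).
$$

Let $f=(I-\gamma P_\pi^\top)^{-1}d_\mu$ and $M=\operatorname{diag}(\lambda d_\mu+(1-\lambda)f)$. The ETD fixed point $\theta^*_\lambda$ is the zero of

$$
\mathcal T^\lambda(\theta)=\Phi^\top M(I-\gamma\lambda P_\pi)^{-1}\big((I-\gamma P_\pi)\Phi\theta-r_\pi\big)=A_\lambda(\theta-\theta^*_\lambda).
$$

When $d_\mu>0$, the matrix $A_\lambda$ is positive definite (Sutton et al., 2016). We fix constants $0<m_\lambda\le L_\lambda$ such that $v^\top A_\lambda v\ge m_\lambda\|v\|^2$ for all $v$, and $\|A_\lambda\|\le L_\lambda$. We also fix a ball $\Theta=\{\theta:\|\theta\|\le B_\theta\}$ containing $\theta^*_\lambda$. As in Guan et al. (2022), these three constants are available to the algorithm.

### 2.3 Notations

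The norm $\|\cdot\|$ is Euclidean, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and $w_+=\max\{w,0\}$. The symbol $\mathbb E_s$ denotes expectation under $\mu$ with $s_0=s$. We put

$$
\mathcal X=\{(s,a):\pi(a|s)>0\},\qquad D=\frac{B_\phi(r_{\max}+2B_\phi B_\theta)}{1-\gamma}.
$$

In our results $T$ counts transitions. In the PER-ETD bounds it counts periods, each of which uses order $\log T$ transitions.

## 3 Proposed CAR-ETD Algorithm

**Drawback of restarting:** A restart discards the contribution of long products of ratios. To reduce this bias one must lengthen the period, which can raise the variance exponentially.

CAR-ETD keeps that contribution. For a weight $F$, a threshold $c$ and $(s,a)\in\mathcal X$,

$$
\mu(a|s)\min\{\rho(s,a)F,c\}+\pi(a|s)\Big(F-\frac{c}{\rho(s,a)}\Big)_+=\pi(a|s)F. \tag{4}
$$

The first part follows the observed action. The second part is attached to an action drawn from $\pi$ and is deposited in a *bookmark*. The bookmark consists of a pair $x\in\mathcal X$, a weight $W$ and a vector $y\in\mathbb R^d$. It advances only when the trajectory executes $x$, so it needs no importance ratio.

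**Algorithm 1: One period of CAR-ETD($\lambda$).**

*Input:* $\theta$, a length $n$, and the current state, relabeled $s_0$.

*Initialize:* $F=1$, $e=\phi(s_0)$, $W=0$, $y=0$, $g=0$, and any $x\in\mathcal X$.

For $t=0,\dots,n-1$, perform the following assignments in order, using fresh randomness for each draw.

1. *Threshold.* Set $c\leftarrow1+\frac{1-\gamma}2W$.
2. *Deposit.* Draw $\tilde a_t\sim\pi(\cdot|s_t)$ and set $R\leftarrow(F-c/\rho(s_t,\tilde a_t))_+$. If $R>0$, set $W\leftarrow W+R$, and then with probability $R/W$ set $x\leftarrow(s_t,\tilde a_t)$ and $y\leftarrow e/F$.
3. *Clip.* Observe $a_t$, the reward and $s_{t+1}$. With $\hat\rho=\min\{\rho_t,c/F\}$, set
$$g\leftarrow g+\hat\rho\delta_te,\qquad F\leftarrow\gamma\hat\rho F+1,\qquad e\leftarrow\gamma\lambda\hat\rho e+(\lambda+(1-\lambda)F)\phi(s_{t+1}).$$
4. *Resume.* If $(s_t,a_t)=x$, draw $a'\sim\pi(\cdot|s_{t+1})$ and set
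$$g\leftarrow g+W\delta_ty,\qquad W\leftarrow\gamma W,\qquad y\leftarrow\lambda y+(1-\lambda)\phi(s_{t+1}),\qquad x\leftarrow(s_{t+1},a').$$

*Output:* $\widehat{\mathcal T}_n(\theta)=-g/n$.

**Algorithm 2: CAR-ETD($\lambda$).**

Set $q=m_\lambda^2/L_\lambda^2$, $\eta=m_\lambda/L_\lambda^2$ and $\theta_0=0$. For $j=0,1,\dots$, run Algorithm 1 on the next $n_j=\lceil(1+q/2)^j\rceil$ transitions and set

$$\theta_{j+1}=\Pi_\Theta\big(\theta_j-\eta\widehat{\mathcal T}_{n_j}(\theta_j)\big).$$

The output $\hat\theta_T$ is the last iterate completed within $T$ transitions.

The method stores $\mathcal O(d)$ numbers and one state-action pair. A transition costs $\mathcal O(d)$ arithmetic operations, a constant number of policy evaluations and draws, and one equality test between pairs.

The threshold regulates itself. If too much weight is clipped, or the bookmark waits too long, then $W$ grows. This raises $c$ and reduces later deposits. If the bookmark is served quickly, then $W$ shrinks and the trace is clipped more strongly.

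## 4 Finite-Time Analysis of CAR-ETD

### 4.1 Technical Assumptions

We use the assumptions of Guan et al. (2022).

**Assumption 1 (Coverage).** If $\pi(a|s)>0$, then $\mu(a|s)>0$.

**Assumption 2.** The chain $P_\mu$ is irreducible.

Define the mixing constant and the hitting time by

$$
\tau=\max_s\sup_{n\ge1}\Big\|\sum_{t<n}\big(P_\mu^t(s,\cdot)-d_\mu\big)\Big\|_1,\qquad H=\max_{s\in\mathcal S,\,x\in\mathcal X}h(s,x),
$$

where $h(s,x)=\mathbb E_s\min\{t\ge1:(s_{t-1},a_{t-1})=x\}$. Both are finite under the two assumptions, even for periodic chains. The geometric ergodicity bound $\|P_\mu^t(s,\cdot)-d_\mu\|_1\le C_M\chi^t$ used for PER-ETD gives $\tau\le C_M/(1-\chi)$.

**Definition 1 (Mismatch profile).** Let $X_k=\gamma^k\rho_0\rho_1\cdots\rho_k$. For $u>0$ and $N\ge1$, set

$$
\psi(u)=\max_s\sum_{k\ge0}\mathbb E_s\big[X_k\min\{X_k,u\}\big],\qquad
\Gamma(N)=\inf_{u\ge1}\Big\{\psi(u)+N\frac{\psi(u)^2}{u^2}\Big\}.
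$$

Informally, $\psi(u)$ measures the variance of a trace clipped at $u$, and $\psi(u)/u$ measures the weight that clipping removes. Since $\mathbb E_sX_k=\gamma^k$, both functions are finite. The definitions give

$$
\psi(w)\le\psi(u)\max\{1,w/u\},\qquad \Gamma(N)\le\Gamma(KN)\le K\,\Gamma(N)\quad(K\ge1). \tag{5}
$$

Moreover $\Gamma(N)\ge\psi(1)\ge3/4$, because $w\min\{w,1\}\ge w-1/4$ and $\mathbb E_s X_0=1$.

### 4.2 Finite-time Analysis of CAR-ETD($\lambda$)

We first study one period. Let $F_t$ be the trace at the start of step $t$, and let $c_t$ and $R_t$ be the threshold and the deposit of that step. Define

$$
G_t=\min\{\rho_tF_t,c_t\},\qquad Q_n=\sum_{t<n}\mathbb E\big[G_t^2+2c_tR_t\big].
$$

**Proposition 1 (Error bound).** *Under Assumptions 1 and 2, for every $\theta\in\Theta$, initial state and $n\ge1$,*

$$
\big\|\widehat{\mathcal T}_n(\theta)-\mathcal T^\lambda(\theta)\big\|_{L^2}\le2D\sqrt{\frac\tau n}+\frac{9D}{1-\gamma}\frac{\sqrt{Q_n}}n.
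$$

The bound has no separate term for clipping bias. The only weight lost is what remains at the end of the period, and $Q_n$ controls this weight as well as the noise. The next proposition is the central estimate.

**Proposition 2 (Variance bound).** *Under Assumptions 1 and 2, for every initial state and $n\ge1$,*

$$Q_n\le\frac{16n}{1-\gamma}\,\Gamma(\min\{n,H\}).$$

Thus $Q_n/n$ stays bounded as the period grows, and long periods can be used under any mismatch.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\lambda\in[0,1]$ and $T\ge1$, the output of Algorithm 2 satisfies*

$$
\mathbb E\|\hat\theta_T-\theta^*_\lambda\|^2\le\frac{6L_\lambda^2}{m_\lambda^2T}\Big(B_\theta+\frac{5\sigma_T}{m_\lambda}\Big)^2,\qquad
\sigma_T=2D\sqrt\tau+\frac{36D\sqrt{\Gamma(\min\{T,H\})}}{(1-\gamma)^{3/2}}.
$$

*In particular, (2) holds with $C$ depending only on $\gamma,m_\lambda,L_\lambda,B_\phi,B_\theta,r_{\max}$, and the error is $\mathcal O(1/T)$ on every fixed problem.*

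**Corollary 1.** *The mean squared error in Theorem 1 is*

*(a) $\mathcal O(1/T)$ if $\gamma^2\rho_{\max}<1$;*

*(b) $\mathcal O\big((1+\log\min\{T,H\})/T\big)$ if $\gamma^2\rho_{\max}=1$;*

*(c) $\mathcal O\big(\min\{T,H\}^{1-\alpha}/T\big)$ if $\gamma^2\rho_{\max}>1$;*

*(d) $\mathcal O\big(\min\{T,H\}^{2/p-1}/T\big)$ if $p\in(1,2]$ and $\kappa_p:=\max_s\mathbb E_s\rho_0^p<\gamma^{-p}$.*

*The constants depend only on $C$, $\gamma$ and $\tau$, together with $\rho_{\max}$ in (a)–(c), or $p$ and $\kappa_p$ in (d).*

**Comparison with PER-ETD:** In case (c), mean squared error $\epsilon$ requires

$$\mathcal O\big(\min\{\epsilon^{-1/\alpha},\,H^{1-\alpha}/\epsilon\}\big)$$

transitions, against $\tilde{\mathcal O}(\epsilon^{-1/a})$ for PER-ETD(0). Since $\xi\ge\gamma$, we have $1/a\ge2/\alpha-1$, which is the comparison in (3). The exponents in Corollary 1 do not depend on $\lambda$. In the Baird example of Guan et al. (2022), where $\gamma=0.99$ and $\rho_{\max}=6.3$, the exponent of $T$ rises from about $0.0055$ to $1$.

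Two costs should be noted. First, $H\ge|\mathcal S|$ by Kac's return time formula, so on a very large state space the relevant term of (3) may be $T^{-\alpha}$. Second, our leading constant has an extra factor $L_\lambda^2/m_\lambda^2$, which we have not optimized. The next subsection shows that the first cost is unavoidable.

### 4.3 Lower Bounds

Fix any two distributions $\pi\ll\mu$ on a finite action set, and use them as the policies in every state. Then $\Gamma$ depends only on $(\pi,\mu,\gamma)$. Let $\mu_{\min}=\min\{\mu(a):\pi(a)>0\}$.

Let $\mathcal M(\bar\tau,\bar H)$ be the class of finite MDPs, with any initial distribution, that satisfy Assumption 2 and have $\phi\equiv1$, $|r|\le1$, $\tau\le\bar\tau$ and $H\le\bar H$.

**Theorem 2.** *There are constants $C_\gamma,c_\gamma>0$, depending only on $\gamma$, with the following property. For every such $(\pi,\mu)$, every $\lambda\in[0,1]$, all $T,\bar H\ge1$, and $C_\gamma\log(e\bar H)\le\bar\tau\le\mu_{\min}\bar H$,*

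$$
\inf_{\hat\theta}\ \sup_{\mathcal M(\bar\tau,\bar H)}\mathbb E|\hat\theta-\theta^*_\lambda|^2\ \ge\ c_\gamma\,\frac{\min\{T,\bar\tau\}+\Gamma(\min\{T,\mu_{\min}\bar H\})}T.
$$

*The infimum is over all estimators that observe $T$ transitions, including the states.*

On this class we can take $m_\lambda=L_\lambda=1$ and $B_\theta=1/(1-\gamma)$, and the projection bounds the squared error by $4B_\theta^2$. By (5), Theorems 1 and 2 therefore match up to a factor depending only on $\gamma$ and $\mu_{\min}$. For $T\le\mu_{\min}\bar H$, the factor depends only on $\gamma$. The orders in Corollary 1(a)–(c) are attained by a deterministic target policy (Appendix B.4).

The last result shows that the equality test in Algorithm 1 is essential.

**Theorem 3.** *Fix $\gamma$ and $\rho_{\max}>\gamma^{-2}$. For each $T\ge2$, there are two MDPs with the same state-independent policies, $\phi\equiv1$, $|r|\le1$, $\tau=\mathcal O(1)$ and $H=\mathcal O(\log T)$, with the following property for every $\lambda$. Any estimator based only on the features, actions, ratios and rewards of $T$ transitions has mean squared error $\Omega(T^{-\alpha})$ on one of them. CAR-ETD has mean squared error $\mathcal O((\log T)^{1-\alpha}/T)$ on both.*

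This lower bound covers ETD, PER-ETD, and their truncated, clipped and least-squares versions.

## 5 Conclusion

We introduced CAR-ETD, which postpones the clipped part of the follow-on trace and uses the postponed weight to choose its threshold. With one stored state-action pair, it converges to the ETD($\lambda$) fixed point at the rate $1/T$ under arbitrary mismatch. Its finite-time bound is minimax optimal for each pair of state-independent policies, in the sense of Theorem 2. The results are theoretical, and we have not evaluated the method empirically. The optimal dependence on $1-\gamma$ and on the conditioning of $A_\lambda$ remains open.

# Supplementary Materials

## A Supporting Lemmas

### A.1 A forward representation of the emphatic operator

Fix $\theta\in\Theta$. Along a trajectory of $\pi$, let $z_{k+1}=\lambda z_k+(1-\lambda)\phi(s_{k+1})$, and define

$$
U(x,z)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^k\delta_kz_k\,\Big|\,(s_0,a_0)=x,\ z_0=z\Big].
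$$

Put $\bar U(s,z)=\sum_a\pi(a|s)U((s,a),z)$ and $\bar g(s)=\bar U(s,\phi(s))$. Both $U$ and $\bar U$ are affine in $z$, and

$$
U(x,z)=\mathbb E\big[\delta_0z+\gamma\bar U(s_1,\lambda z+(1-\lambda)\phi(s_1))\,\big|\,(s_0,a_0)=x\big]. \tag{6}
$$

If $\|z\|\le B_\phi$, then $\|\delta_kz_k\|\le(1-\gamma)D$, so $U$ and $\bar U$ have norm at most $D$.

**Lemma 1.** *We have $\sum_sd_\mu(s)\bar g(s)=-\mathcal T^\lambda(\theta)$. Along the behavior trajectory,*

$$\Big\|\sum_{t<n}\big(\bar g(s_t)+\mathcal T^\lambda(\theta)\big)\Big\|_{L^2}\le2D\sqrt{n\tau}.$$

*If $\phi\equiv1$, then $A_\lambda=1$ and $\theta^*_\lambda=d_\mu^\top V_\pi$.*

*Proof.* For $z_0=\phi(s_0)$, expanding $z_k$ gives

$$
\sum_k\gamma^k\delta_kz_k=\sum_{j\ge0}\gamma^j\big(\lambda\mathbf 1\{j=0\}+1-\lambda\big)\phi(s_j)\sum_{k\ge j}(\gamma\lambda)^{k-j}\delta_k.
$$

Given $s_j$, the mean of the inner sum is the $s_j$ entry of $(I-\gamma\lambda P_\pi)^{-1}(r_\pi-(I-\gamma P_\pi)\Phi\theta)$. When $s_0\sim d_\mu$, the outer sum gives state $s$ the weight $\lambda d_\mu(s)+(1-\lambda)f(s)$. This proves the first claim.

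Let $b_t=\bar g(s_t)+\mathcal T^\lambda(\theta)$. Then $\|b_t\|\le2D$, and the definition of $\tau$ gives $\|\mathbb E[\sum_{l=t}^{n-1}b_l\mid s_t]\|\le\tau D$. Hence

$$
\mathbb E\Big\|\sum_{t<n}b_t\Big\|^2\le2\sum_{t<n}\mathbb E\Big\langle b_t,\sum_{l=t}^{n-1}b_l\Big\rangle\le4n\tau D^2.
$$

If $\phi\equiv1$, then $z_k=1$ and $\delta_k=r(s_k,a_k)-(1-\gamma)\theta$. The first claim becomes $\mathcal T^\lambda(\theta)=\theta-d_\mu^\top V_\pi$. ∎

### A.2 The weight of the bookmark

In Algorithm 1, let $F_t,e_t,W_t,x_t,y_t$ be the values at the start of step $t$, and let $\mathcal F_t$ be the history at that moment. It includes $s_t$ but not $a_t$ or $\tilde a_t$. A superscript $+$ denotes values and history just after the deposit. With $I_t=\mathbf 1\{(s_t,a_t)=x_t^+\}$,

$$
W_t^+=W_t+R_t,\qquad W_{t+1}=\gamma^{I_t}W_t^+,\qquad F_{t+1}=\gamma G_t+1.
$$

For fixed $n$, all these variables are bounded. Induction gives $\|e_t\|\le B_\phi F_t$ and $\|y_t\|,\|y_t^+\|\le B_\phi$. Since $\mathbb E[G_t\mid\mathcal F_t]\le F_t$, we also have $\mathbb EF_t\le1/(1-\gamma)$. Set

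$$
\Delta_t=(W_t^+)^2-W_t^2=R_t(2W_t+R_t),\qquad \mathcal E_n=\sum_{t<n}\mathbb E\Delta_t.
$$

**Lemma 2.** *The following relations hold:*

$$\mathcal E_n\le\frac{3Q_n}{1-\gamma}, \tag{7}$$

$$\mathbb EW_n^2+(1-\gamma^2)\sum_{t<n}\mathbb E\big[I_t(W_t^+)^2\big]=\mathcal E_n, \tag{8}$$

$$\sum_{t<n}\mathbb EW_t^2\le\frac{\min\{n,H\}}{1-\gamma}\,\mathcal E_n. \tag{9}$$

*Proof.* For $t\ge1$, we have $W_t\ge\gamma W_{t-1}$ and hence $c_t\ge\gamma c_{t-1}$. Therefore $R_t\le F_t\le\gamma c_{t-1}+1\le2c_t$. The bound $R_0\le2c_0$ is immediate. Since $2W_t\le4c_t/(1-\gamma)$, we obtain $\Delta_t\le6c_tR_t/(1-\gamma)$, which proves (7).

Summing $W_{t+1}^2-W_t^2=\Delta_t-(1-\gamma^2)I_t(W_t^+)^2$ gives (8). It also gives $\mathbb EW_t^2\le\mathcal E_n$ for $t\le n$, which proves (9) when $n\le H$.

For the other case, let $P_t=W_t^2h(s_t,x_t)$. The replacement rule in step 2 yields

$$
\mathbb E\big[(W_t^+)^2h(s_t,x_t^+)\,\big|\,\mathcal F_t,\tilde a_t\big]\le W_t^+\big(W_th(s_t,x_t)+R_tH\big)\le P_t+H\Delta_t.
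$$

The first-step equation $h(s,x)=1+\mathbb E_s[\mathbf 1\{(s_0,a_0)\ne x\}h(s_1,x)]$ yields

$$
\mathbb E[P_{t+1}\mid\mathcal F_t^+]\le(W_t^+)^2\big(h(s_t,x_t^+)-1\big)+\gamma^2H(W_t^+)^2\,\mathbb E[I_t\mid\mathcal F_t^+].
$$

Combine these inequalities and sum over $t<n$. Using $P_0=0$, $P_n\ge0$ and (8), we get

$$
\sum_{t<n}\mathbb E(W_t^+)^2\le H\mathcal E_n+\frac{\gamma^2H\mathcal E_n}{1-\gamma^2}=\frac{H\mathcal E_n}{1-\gamma^2}.
$$

Since $W_t\le W_t^+$, (9) follows. ∎

### A.3 The Huber function and two standard facts

For $w\ge0$ and $c>0$, let

$$\operatorname{hub}(w,c)=\min\{w,c\}^2+2c(w-c)_+.$$

Its partial derivatives in $w$ and $c$ are $2\min\{w,c\}$ and $2(w-c)_+$. For $\beta\in[0,1]$,

$$
w\min\{w,c\}\le\operatorname{hub}(w,c)\le2cw,\qquad \beta^2\operatorname{hub}(w,c)\le\operatorname{hub}(\beta w,c)\le\beta\operatorname{hub}(w,c). \tag{10}
$$

**Lemma 3 (Le Cam's method).** *Suppose two models have targets $\vartheta$ and $-\vartheta$, and their data laws are within total variation distance $1/2$. Then every estimator has mean squared error at least $\vartheta^2/4$ in one of them.*

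*Proof.* Use the sign of the estimator as a test. Its two error probabilities sum to at least $1/2$, and each error costs at least $\vartheta^2$. ∎

By Pinsker's inequality, a Kullback–Leibler (KL) divergence of at most $1/2$ suffices. For $0\le\beta\le1/2$, the KL divergence between random signs with means $\beta$ and $-\beta$ is $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$.

**Lemma 4.** *If $T_o$ is the hitting time of a state $o$, then $\tau\le4\max_s\mathbb E_sT_o$.*

*Proof.* The occupation counts over $[0,n)$ and $[T_o,T_o+n)$ differ by at most $2T_o$ in $\ell_1$. The strong Markov property gives

$$\Big\|\sum_{t<n}\big(P_\mu^t(s,\cdot)-P_\mu^t(o,\cdot)\big)\Big\|_1\le2\mathbb E_sT_o.$$

Apply this once to the given state and once averaged over $s\sim d_\mu$, and use the triangle inequality. ∎

## B Proofs of Propositions and Theorem for CAR-ETD($\lambda$)

### B.1 Proof of Proposition 1

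Write $\bar e_t=e_t/F_t$ and $\bar e_t'=\lambda\bar e_t+(1-\lambda)\phi(s_{t+1})$. Step $t$ adds

$$g_t=G_t\delta_t\bar e_t+I_tW_t^+\delta_ty_t^+$$

to $g$. Define the pending contribution

$$\Psi_t=F_t\bar U(s_t,\bar e_t)+W_tU(x_t,y_t).$$

We have $e_{t+1}=\gamma G_t\bar e_t'+\phi(s_{t+1})$. Since $\bar U$ is affine in its second argument,

$$
F_{t+1}\bar U(s_{t+1},\bar e_{t+1})=\gamma G_t\bar U(s_{t+1},\bar e_t')+\bar g(s_{t+1}). \tag{11}
$$

Let $\tilde U_t=U((s_t,\tilde a_t),\bar e_t)$. By (11), the vector $\zeta_t=g_t+\Psi_{t+1}-\Psi_t-\bar g(s_{t+1})$ is the sum of

$$
\begin{aligned}
\zeta_t^{(1)}&=G_t\big[\delta_t\bar e_t+\gamma\bar U(s_{t+1},\bar e_t')\big]+R_t\tilde U_t-F_t\bar U(s_t,\bar e_t),\\
\zeta_t^{(2)}&=W_t^+U(x_t^+,y_t^+)-W_tU(x_t,y_t)-R_t\tilde U_t,\\
\zeta_t^{(3)}&=I_tW_t^+\big[\delta_ty_t^++\gamma U(x_{t+1},y_{t+1})-U(x_t^+,y_t^+)\big].
\end{aligned}
$$

Each term has mean zero given $\mathcal F_t$, as we now check.

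- For $\zeta_t^{(1)}$, this follows from (4) and (6). Its two random summands are independent given $\mathcal F_t$, with norms at most $DG_t$ and $DR_t$. Hence $\mathbb E\|\zeta_t^{(1)}\|^2\le D^2\mathbb E[G_t^2+R_t^2]$.
- For $\zeta_t^{(2)}$, condition on $\mathcal F_t$ and $\tilde a_t$. The replacement rule gives mean zero and second moment $W_tR_t\|\tilde U_t-U(x_t,y_t)\|^2\le4D^2W_tR_t$.
- For $\zeta_t^{(3)}$, condition on $\mathcal F_t^+$ and $a_t$. Equation (6) gives mean zero, and the second moment is at most $D^2I_t(W_t^+)^2$.

Thus $(\zeta_t)$ is a martingale difference sequence. Using $R_t^2+4W_tR_t\le2\Delta_t$, (7) and (8),

$$
\mathbb E\Big\|\sum_{t<n}\zeta_t\Big\|^2\le3D^2\Big(Q_n+2\mathcal E_n+\frac{\mathcal E_n}{1-\gamma^2}\Big)\le\frac{30D^2Q_n}{(1-\gamma)^2}.
$$

Since $\Psi_0=\bar g(s_0)$, telescoping gives

$$
\sum_{t<n}g_t=\sum_{t<n}\bar g(s_t)+\sum_{t<n}\zeta_t-\big(\Psi_n-\bar g(s_n)\big).
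$$

By (11), the last term has norm at most $D(G_{n-1}+W_n)$. Its second moment is therefore at most $2D^2(Q_n+\mathcal E_n)\le8D^2Q_n/(1-\gamma)$. The proposition follows from Lemma 1, the triangle inequality in $L^2$, and $\sqrt{30}+\sqrt8<9$. ∎

### B.2 Proof of Proposition 2

A change of measure gives $\mathbb E[R_t\mid\mathcal F_t]=\mathbb E[(\rho_tF_t-c_t)_+\mid\mathcal F_t]$. Therefore

$$
Q_n=\sum_{t<n}\mathbb E\operatorname{hub}(\rho_tF_t,c_t),\qquad \sum_{t<n}\mathbb E[c_tR_t]\le Q_n/2. \tag{12}
$$

Fix $u\ge1$, and define the Lyapunov function

$$J(s,F,c)=\sum_{k\ge0}\mathbb E_s\operatorname{hub}(FX_k,c).$$

It is finite by (10), and it is nondecreasing in $F$ and $c$. The Markov property gives

$$
J(s_t,F_t,c_t)=\mathbb E\big[\operatorname{hub}(\rho_tF_t,c_t)+J(s_{t+1},\gamma\rho_tF_t,c_t)\,\big|\,\mathcal F_t\big]. \tag{13}
$$

Because $0\le\partial_c\operatorname{hub}(w,c)\le2w$ and $\sum_k\mathbb E_sX_k=1/(1-\gamma)$,

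$$
J(s,F,c')\le J(s,F,c)+\frac{2F(c'-c)_+}{1-\gamma}. \tag{14}
$$

For $F\ge1$, the formula for $\partial_w\operatorname{hub}$ and (5) give

$$
\begin{aligned}
J(s,F,c)-J(s,F-1,c)&\le2\sum_k\mathbb E_s\big[X_k\min\{FX_k,c\}\big]\\
&\le2F\psi(c/F)\le2\psi(u)(F+c/u).
\end{aligned} \tag{15}
$$

Let $J_t=J(s_t,F_t-1,c_t)$, so that $J_0=0$. We have $c_{t+1}-c_t\le\frac{1-\gamma}2R_t$ and $F_{t+1}-1=\gamma\min\{\rho_tF_t,c_t\}$. By (14),

$$J_{t+1}\le J(s_{t+1},\gamma\rho_tF_t,c_t)+c_tR_t.$$

Taking expectations and applying (13) and (15) yields

$$
\mathbb EJ_{t+1}\le\mathbb EJ_t+2\psi(u)\,\mathbb E[F_t+c_t/u]-\mathbb E\operatorname{hub}(\rho_tF_t,c_t)+\mathbb E[c_tR_t].
$$

Sum over $t<n$, and use $J_n\ge0$ and (12). This gives

$$
Q_n\le4\psi(u)\sum_{t<n}\mathbb E[F_t+c_t/u]. \tag{16}
$$

It remains to bound the thresholds in terms of $Q_n$ itself. Let $N=\min\{n,H\}$. By Cauchy–Schwarz, (9) and (7),

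$$
\sum_{t<n}\mathbb Ec_t\le n+\frac{1-\gamma}2\Big(n\sum_{t<n}\mathbb EW_t^2\Big)^{1/2}\le n+\frac12\sqrt{3nNQ_n}.
$$

Substitute this into (16). Using $\mathbb EF_t\le1/(1-\gamma)$, $u\ge1$ and Young's inequality,

$$
Q_n\le\frac{8n\psi(u)}{1-\gamma}+\frac{2\psi(u)}u\sqrt{3nNQ_n}\le\frac{8n\psi(u)}{1-\gamma}+\frac{Q_n}2+\frac{6nN\psi(u)^2}{u^2}.
$$

Since $Q_n$ is finite, we may rearrange and take the infimum over $u\ge1$. ∎

### B.3 Proof of Theorem 1

Let $\beta=1+q/2$, and let $k$ be the deterministic number of periods completed within $T$ transitions. For $j<k$ we have $\beta^j\le n_j\le T$. Apply Propositions 1 and 2 conditionally on the history at the start of period $j$. They give

$$\big\|\widehat{\mathcal T}_{n_j}(\theta_j)-\mathcal T^\lambda(\theta_j)\big\|_{L^2}\le\sigma_T\beta^{-j/2}.$$

Also $\|I-\eta A_\lambda\|^2\le1-2\eta m_\lambda+\eta^2L_\lambda^2=1-q$. The projection is nonexpansive, so $\varepsilon_j=\|\theta_j-\theta^*_\lambda\|_{L^2}$ satisfies

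$$\varepsilon_{j+1}\le(1-q/2)\varepsilon_j+\eta\sigma_T\beta^{-j/2}.$$

Since $\sqrt\beta\le1+q/4\le5/4$, the sequence $w_j=\beta^{j/2}\varepsilon_j$ obeys

$$w_{j+1}\le(1-q/4)w_j+\tfrac54\eta\sigma_T.$$

Hence $w_k\le B_\theta+5\eta\sigma_T/q=B_\theta+5\sigma_T/m_\lambda$. Finally,

$$T<\sum_{j\le k}n_j\le\frac{2\beta^{k+1}}{\beta-1}\le\frac{6\beta^k}q.$$

Thus $\varepsilon_k^2=\beta^{-k}w_k^2\le6w_k^2/(qT)$, as claimed. ∎

### B.4 Proof of Corollary 1

Write $\varrho=\rho_{\max}$. Since $X_k\le\varrho(\gamma\varrho)^k$ and $\mathbb E_sX_k=\gamma^k$,

$$
\psi(u)\le\sum_{k\ge0}\gamma^k\min\{\varrho(\gamma\varrho)^k,u\}. \tag{17}
$$

(a) The right side is at most $\varrho/(1-\gamma^2\varrho)$. Letting $u\to\infty$ gives $\Gamma(N)=\mathcal O(1)$.

(b) The right side is $\sum_k\min\{\varrho,\gamma^ku\}$, which has order $1+\log u$. Taking $u=N$ gives $\Gamma(N)=\mathcal O(1+\log N)$.

(c) Let $K=\lceil\log_\varrho N\rceil$ and $u=(\gamma\varrho)^K$. Splitting (17) at $K$ gives $\psi(u)=\mathcal O((\gamma^2\varrho)^K)$, and then $N\psi(u)^2/u^2=\mathcal O(N\gamma^{2K})$. Both terms are $\mathcal O(N^{1-\alpha})$.

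(d) We have $w\min\{w,u\}\le w^pu^{2-p}$ and $\mathbb E_sX_k^p\le\kappa_p(\gamma^p\kappa_p)^k$. Hence $\psi(u)=\mathcal O(u^{2-p})$. Taking $u=N^{1/p}$ gives $\Gamma(N)=\mathcal O(N^{2/p-1})$. ∎

**Sharpness of (a)–(c).** If $\pi$ always chooses an action of behavior probability $1/\varrho$, then (17) is an equality. Case (a) is sharp because $\Gamma\ge3/4$. In case (b), either $u\ge N^{1/4}$ and $\psi(u)=\Omega(1+\log N)$, or $N\psi(u)^2/u^2=\Omega(\sqrt N)$. In case (c), the term $k=K$ shows that, for every $u$, either $\psi(u)\ge(\gamma^2\varrho)^K$ or $\psi(u)/u\ge\gamma^K$. Hence $\Gamma(N)=\Omega(N^{1-\alpha})$.

## C Proofs of the Lower Bounds

All the examples have $\phi\equiv1$. By Lemma 1, $\theta^*_\lambda=d_\mu^\top V_\pi$ for every $\lambda$.

### C.1 Proof of Theorem 2

In this proof, $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change between occurrences. Fix a real number $N\in[1,T]$, to be chosen in Step 5. We build an MDP whose state records a rounded product of importance ratios.

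**Step 1: Choice of scale.** Let $\omega_1,\omega_2,\dots$ be independent copies of $\gamma\rho(a)$ with $a\sim\mu$. Put $Z_0=1$ and $Z_k=\omega_1\cdots\omega_k$. For $u\ge1$, define

$$v(y)=\sum_{k\ge0}\mathbb E\operatorname{hub}(yZ_k,u).$$

By (10), for $\beta\in[0,1]$,

$$
v(y)=\operatorname{hub}(y,u)+\mathbb Ev(\omega_1y),\qquad v(y)\le\frac{2uy}{1-\gamma},\qquad \beta^2v(y)\le v(\beta y)\le\beta v(y). \tag{18}
$$

The number $w=v(1)$ is continuous in $u$ and lies between $1$ and $2u/(1-\gamma)$. We can therefore choose $u$ such that

$$u^2=4Nw,\qquad 2\le u\le\frac{8N}{1-\gamma}.$$

The variables $Z_{k+1}$ and $\gamma X_k$ have the same law, so (10) gives $w\ge\gamma^2\psi(u)$. Consequently,

$$
\Gamma(N)\le\psi(u)+N\psi(u)^2/u^2\le2\gamma^{-4}w. \tag{19}
$$

**Step 2: The level chain.** For $j\ge0$, let

$$y_j=u2^{-j-1},\qquad \mathcal I_j=[y_j,2y_j),\qquad M_j=\Big\lceil\frac{128(j+1)^2}{1-\gamma}\Big\rceil.$$

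The positive *levels* are $1/4$, $1$, $u$, and all the points $y_j(1+i/M_j)$ with $0\le i<M_j$ that are at least $1/4$. There is also a level $0$. Let $[y]$ be the largest level not exceeding $y$. Then

$$
[y]\ge(1-1/M_j)y\qquad\text{for }y\in\mathcal I_j,\ y\ge1/4. \tag{20}
$$

The sum $S$ of all the levels satisfies $S\le2u+u\sum_jM_j2^{-j}\le Cu\le CN$. There are at most $4S$ positive levels. Let $\nu$ give mass $\nu_0=1/(8(S+N))$ to each positive level, with all the remaining mass added to level $1$. Then

$$\nu(1)\ge1/2,\qquad \nu_0\ge c/N,\qquad \sum_\ell\nu(\ell)\ell\le2.$$

The transitions are as follows. From level $0$, the next level is drawn from $\nu$. From level $u$, it is $0$. From any other level $\ell$, action $a$ leads to $[\gamma\rho(a)\ell]$.

Let $(\Lambda_k)$ be the level process started at $\ell>0$ and stopped at $0$, with $Z_k$ formed from its first $k$ actions. Then $\Lambda_k\le\min\{\ell Z_k,u\}$. Under $\mu$, it follows that

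$$
\mathbb P_\ell(\Lambda_k>0)\le4\ell\gamma^k,\qquad \sum_k\mathbb E_\ell\Lambda_k^2\le v(\ell). \tag{21}
$$

In particular, the level chain is irreducible. Let $d$ be its stationary law. The mean cycle length from $0$ is $1/d(0)\le1+8/(1-\gamma)$, so $d(1)\ge d(0)/2\ge c$. The cycle formula for $d$, together with (18) and (21), gives

$$
\sum_\ell d(\ell)\ell^2\le\sum_\ell\nu(\ell)v(\ell)\le w+\frac{2uS\nu_0}{1-\gamma}\le w+\frac{Cu^2}N\le Cw. \tag{22}
$$

**Step 3: Rounding loses only a constant factor.** We claim that

$$
\Sigma:=\sum_k\mathbb E_1[Z_k\Lambda_k]\ge(1-\gamma)w/4. \tag{23}
$$

Let $Y_0=1$ and $Y_{k+1}=\omega_{k+1}\Lambda_k\mathbf 1\{\Lambda_k<u\}$. Then $\Lambda_k=[Y_k]$, $Y_{k+1}\le\omega_{k+1}Y_k$, and $Y_k\le Z_k$. By (18), the conditional mean of $v(Y_{k+1})$ given the first $k$ actions is

$$\mathbf 1\{\Lambda_k<u\}\big(v(\Lambda_k)-\Lambda_k^2\big).$$

Thus $v(Y_k)$ is a nonnegative supermartingale, and its mean tends to zero. Its expected decrements therefore sum to $w$. We bound the conditional decrement in three cases.

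- If $Y_k\ge u$, it equals $v(Y_k)\le2Z_k\Lambda_k/(1-\gamma)$.
- If $Y_k\ge1/4$ and $Y_k\in\mathcal I_j$, it equals $\Lambda_k^2+v(Y_k)-v(\Lambda_k)$. By (18) and (20), this is at most $Z_k\Lambda_k+2v(Y_k)/M_j$.
- If $Y_k<1/4$, it equals $v(Y_k)\le w/4$. This is nonzero for at most one $k$, since then $Y_{k+1}=0$.

By the maximal inequality, $(Y_k)$ enters $\mathcal I_j$ with probability at most $w/v(y_j)$. By Markov's inequality, it lies in $\mathcal I_j$ exactly $i$ steps after its first entrance with conditional probability at most $2\gamma^i$. Since $v(2y_j)\le4v(y_j)$,

$$\sum_k\mathbb E\big[v(Y_k)\mathbf 1\{Y_k\in\mathcal I_j\}\big]\le\frac{8w}{1-\gamma}.$$

Adding the three cases gives

$$
w\le\frac{2\Sigma}{1-\gamma}+\sum_j\frac{16w}{(1-\gamma)M_j}+\frac w4\le\frac{2\Sigma}{1-\gamma}+\frac w2,
$$

which proves (23).

**Step 4: Two hypotheses.** The states are $0$ and the pairs $(\ell,\pm1)$ with $\ell>0$. The reward is the sign, and it is zero at state $0$. Whenever the next level is $\ell>0$, a fresh sign is drawn. Its mean is $\beta\ell$ in the first MDP and $-\beta\ell$ in the second, where $\beta=c_0/\sqrt{Tw}$. For $c_0\le1/4$, we have $\beta u=2c_0\sqrt{N/T}\le1/2$. Start both MDPs from their stationary distributions.

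Levels and actions have the same law under the two hypotheses. By (22), the KL divergence between the trajectories is at most

$$4(T+1)\beta^2\sum_\ell d(\ell)\ell^2\le Cc_0^2.$$

This is at most $1/2$ for a suitable $c_0$ depending only on $\gamma$.

The two targets are $\pm\vartheta$, where $\vartheta$ is $\beta$ times the expected discounted sum of the levels under $\pi$, started from $d$. Keep only the paths that start at level $1$, up to their first visit to $0$. A change of measure and (23) give

$$\vartheta\ge\beta\,d(1)\,\Sigma\ge c\sqrt{w/T}.$$

By Lemma 3 and (19), the risk is at least $c\,\Gamma(N)/T$.

**Step 5: Membership in the class.** By (21), the expected time to reach $0$ is at most

$$\sum_k\min\{1,4u\gamma^k\}\le C\log(eN).$$

Each cycle from $0$ contains any given $x\in\mathcal X$ with probability at least $\nu_0\mu_{\min}/4$, and its mean length is at most $C$. Lemma 4 and Wald's identity give a constant $C_\gamma\ge8$ such that

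$$\tau\le C_\gamma\log(eN),\qquad H\le C_\gamma N/\mu_{\min}.$$

Choose $N=\min\{T,\mu_{\min}\bar H/C_\gamma\}$. The hypotheses of the theorem ensure that $1\le N\le\bar H$ and that both MDPs lie in $\mathcal M(\bar\tau,\bar H)$. By (5), the risk is at least $c\,\Gamma(\min\{T,\mu_{\min}\bar H\})/T$.

**Step 6: The mixing term.** Consider two states $\pm1$, with reward equal to the state. Regardless of the action, the state is redrawn with probability $p=8/\bar\tau\le1$ and is otherwise unchanged. The initial draw and the redraws have mean $\beta$ in one MDP and $-\beta$ in the other, where $\beta^2=1/(8(1+pT))$. Then

$$\tau\le2/p\le\bar\tau,\qquad H\le1+\frac4{p\mu_{\min}}\le\bar H.$$

The targets are $\pm\beta/(1-\gamma)$. Even if the redraw times are revealed, the KL divergence is at most $4\beta^2(1+pT)=1/2$. By Lemma 3, the risk is at least $\beta^2/4\ge c\min\{T,\bar\tau\}/T$.

The larger of the bounds in Steps 5 and 6 is at least their average. This proves the theorem. ∎

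### C.2 Proof of Theorem 3

Let $p=1/\rho_{\max}$ and $K=\lceil\log_{\rho_{\max}}(2T)\rceil$. The states are the pairs $(k,\varsigma)\in\{0,\dots,K\}\times\{\pm1\}$, with reward $\varsigma\mathbf 1\{k=K\}$. There are two actions, *go* and *reset*. The target policy always chooses go, and the behavior policy chooses go with probability $p$.

Define distributions $\nu_\pm$ as follows. With probability $1/2$, the level is $0$ and the sign has mean $\pm1/2$. Otherwise the level is uniform on $\{1,\dots,K\}$ and the sign is fair. In the MDP indexed by $\pm$, go moves $(k,\varsigma)$ to $(k+1,\varsigma)$ when $k<K$. The initial state and all other transitions are drawn from $\nu_\pm$.

Every row of $P_\mu$ dominates $(1-p)\nu_\pm$, so $\tau\le2/(1-p)$. Every state has $\nu_\pm$-probability at least $1/(8K)$. Hence each block of two transitions executes a given pair in $\mathcal X$ with conditional probability at least $p(1-p)/(8K)$. Thus $H\le16K/(p(1-p))=\mathcal O(\log T)$, and Corollary 1(c) gives the claim for CAR-ETD.

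Under $\nu_+$, the sign has nonnegative mean at every level. Both transition matrices preserve this property, so it holds for $d_\mu$ and for every $d_\mu^\top P_\pi^t$. All the expected rewards in $d_\mu^\top V_\pi$ are therefore nonnegative. The expected reward at time $K$ equals half the stationary probability of level $0$, and so it is at least $(1-p)/4$. By symmetry, the two targets are $\pm\vartheta$ with

$$\vartheta\ge(1-p)\gamma^K/4.$$

Couple the two behavior trajectories so that they share their actions, their levels, and all the signs drawn at positive levels. Their rewards can differ only if a sign drawn at level $0$ is carried to level $K$. This requires $K$ consecutive go actions, which has probability at most $Tp^K\le1/2$. The features and ratios always agree. By Lemma 3, every estimator in the statement has, on one of the two MDPs, risk at least

$$
\frac{(1-p)^2\gamma^{2K}}{64}\ge\frac{(1-p)^2\gamma^2}{64}\,(2T)^{-\alpha}.
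$$

∎
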